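\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\dive}{\mathrm{div}}

\title{A Short Proof of Global Convergence of Mean-Field Neural\\
Gradient Descent-Ascent for Functional Minimax Optimization}
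\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Zhu, Zhang, Wang,
Yang and Chen on gradient descent-ascent with infinitely wide two-layer networks.
For the quadratic minimax problems that come from linear conditional moment
equations, the theorem bounds the best error up to time $T$ by
$\cO(T^{-1}+\alpha^{-1})$, where $\alpha$ is the output scale of the networks.
The original proof differentiates along Wasserstein geodesics. We instead follow
each neuron from its initial position and compare its displacement with one
explicit random vector. A Taylor expansion and one integration then give the
theorem, with explicit constants. As in the original, the constants depend on a
$\chi^2$-divergence from the initialization, and we show by example that the rate
can fail when this divergence is infinite. For policy evaluation, instrumental
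variables regression, asset pricing and Riesz representer estimation with an $L^2$
penalty, the same computation improves the rate to $\cO(T^{-1}+\alpha^{-2})$.
\end{abstract}

\section{Introduction}

Many estimation problems in statistics, economics and reinforcement learning ask
for a function $f$ that satisfies a conditional moment equation
$\EE[\Phi(X,Z;f)\mid Z]=0$, with $\Phi$ affine in $f$. Testing the equation
against an adversarial function $g$ and adding a penalty $\Psi$ leads to the
minimax problem
\begin{align}\label{eq:obj}
\min_f\max_g\ \cL(f,g),\qquad
\cL(f,g)=\ED\bigl[g(Z)\,\Phi(X,Z;f)-\tfrac12 g(Z)^2+\lambda\Psi(X,Z;f)\bigr].
\end{align}
When $f$ and $g$ are neural networks, the objective is no longer convex-concave in
the variables being trained. Nevertheless, \citet[Theorem~4.7]{zhu} prove that, for
infinitely wide two-layer networks with output scale $\alpha$, gradient
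descent-ascent reaches an error of $\cO(T^{-1}+\alpha^{-1})$ by time
$T$.\footnote{All numbering and all comparisons with that paper refer to its arXiv
version.}

Their proof takes place in the Wasserstein space. It relates stationary parameter
distributions to saddle points by universal approximation, and locates such a
distribution near the initialization by Talagrand's inequality. It then
differentiates the distance to that distribution, using the first variation
formula, the Eulerian equation of geodesics and two integrations by parts. We
consider two questions.
\begin{itemize}
\item Can the theorem be proved without the geometry of optimal transport?
\item Which property of the saddle point produces the rate?
\end{itemize}

We answer both by working with the rescaled displacement $u_t$ of a randomly
initialized neuron. The relevant property is that the saddle point is the output of
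the \emph{linearized} network at some square-integrable displacement $u^*$. We write
down such a $u^*$, which moves only the output weights. It does not depend on $t$ or
$\alpha$, and it need not be a stationary point of the dynamics. The derivative of
$\frac12\EE|u_t-u^*|^2$ is at most minus the error plus a Taylor remainder of order
$\alpha^{-1}$, and integrating this inequality proves the theorem.

The whole proof is in Appendix~\ref{sec:proofs}. It quotes two textbook facts: a
continuity equation with a Lipschitz velocity is solved by its characteristics, and
the Gaussian Poincar\'e inequality on the line. The second only serves to bound a
constant by one. The sharper rate in \S\ref{sec:app} and the counterexample in
Appendix~\ref{sec:counter} are supplements and play no part in the proof.

\subsection{Related Works}

\noindent\textbf{Mean-Field Analysis.}
The geodesic argument of \citet{zhu} extends that of \citet{zhang} for
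temporal-difference learning. It is the only earlier proof of the theorem that we
know. We keep two of its ingredients: the cancellation of the terms that couple the
players, and the use of an exit time. Targets with finite $\chi^2$-divergence from
the initialization appear in \citet{zhang} and \citet{chen20}. Replacing measures by
square-integrable random variables is an idea of P.-L.~Lions; see \citet{css} for
its use in dissipative evolutions. Recent work on instrumental variables
\citep{chen25} and on games \citep{wc} treats mean-field Langevin dynamics, which
differ from the noiseless flow considered here.

\medskip
\noindent\textbf{Linearized Networks.}
Our method is a transfer of techniques from this literature. The rescaling by
$\alpha$ is that of lazy training \citep{cob}. Tracking the squared distance to a
parameter that is good for the linearized model is the strategy of \citet{cai} and
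\citet{jt}. The latter is closest to ours, since it also pairs the fixed comparator
with the features at the current iterate. \citet{jtx} represent functions in the
linearized model by moving a single coordinate of a Gaussian weight, and
Lemma~\ref{lem:comp} is a construction of this kind. Our counterexample is in the
spirit of the separation between two-layer networks and kernel spaces in \citet{ew}.

\medskip
\noindent\textbf{Adversarial Estimation.}
\citet{liao} apply local linearization to problems of the form \eqref{eq:obj} with
ReLU networks of finite width. Their algorithm projects the weights onto a ball
around the initialization. The flow studied here has no projection.

\section{Preliminaries}

This section recalls the setting of \citet{zhu}.

\subsection{Functional Conditional Moment Equations}

The data $(X,Z)$ have law $\mathcal D$ on a compact Euclidean set $\cX\times\cZ$, and
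$W$ is a subvector of $(X,Z)$ with compact range $\cW$. The primal function $f$ is
defined on $\cW$ and the dual function $g$ on $\cZ$. We suppress the arguments $X$
and $Z$ inside $\ED$.

In \eqref{eq:obj}, $\lambda\ge0$ and $\tilde\Phi(f)=\Phi(f)-\Phi(0)$ is linear in
$f$. The penalty satisfies $\Psi\ge0$ and $\Psi(0)=0$, and its variation
$\Psi'(f)[k]=\frac{\rd}{\rd s}\Psi(f+sk)|_{s=0}$ is linear in both $f$ and $k$.
Hence
\begin{align}\label{eq:euler}
\Psi(f)=\int_0^1\Psi'(sf)[f]\,\rd s=\tfrac12\Psi'(f)[f].
\end{align}
The variations of the objective are
\begin{align}\label{eq:var}
\partial_f\cL(f,g)[k]=\ED\bigl[g\,\tilde\Phi(k)+\lambda\Psi'(f)[k]\bigr],\qquad
\partial_g\cL(f,g)[k]=\ED\bigl[(\Phi(f)-g)\,k\bigr].
\end{align}
We denote by $(f^*,g^*)$ the saddle point of the unconstrained problem
\eqref{eq:obj}. Both variations vanish there.

\subsection{Mean-Field Neural Networks}

A neuron with parameter $\theta=(\beta,\tilde\theta)\in\RR^D$ or
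$\omega=(\beta,\tilde\omega)\in\RR^D$ computes
\[
\phi(w;\theta)=b(\beta)\,\sigma\bigl(\tilde\theta^\top(w,1)\bigr),\qquad
\psi(z;\omega)=b(\beta)\,\sigma\bigl(\tilde\omega^\top(z,1)\bigr).
\]
The two parameter dimensions are taken equal only to lighten the notation. For
probability measures $\mu,\nu$ on $\RR^D$ and a scale $\alpha>0$, the networks are
\[
f(\cdot\,;\mu)=\alpha\int\phi(\cdot\,;\theta)\,\mu(\rd\theta),\qquad
g(\cdot\,;\nu)=\alpha\int\psi(\cdot\,;\omega)\,\nu(\rd\omega).
\]

\section{Algorithms}

Write $f_t=f(\cdot\,;\mu_t)$ and $g_t=g(\cdot\,;\nu_t)$. The limit of stochastic
gradient descent-ascent for infinite width and vanishing stepsize is the system
\begin{align}\label{eq:pde}
\partial_t\mu_t=-\eta\,\dive(\mu_t v^f_t),\qquad
\partial_t\nu_t=-\eta\,\dive(\nu_t v^g_t),\qquad
\mu_0=\nu_0=\mathcal N(0,I_D),
\end{align}
whose velocities are given, coordinate by coordinate, by
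\begin{align}\label{eq:vel}
v^f_t(\theta)=-\alpha\,\partial_f\cL(f_t,g_t)[\nabla_\theta\phi(\cdot\,;\theta)],
\qquad
v^g_t(\omega)=\alpha\,\partial_g\cL(f_t,g_t)[\nabla_\omega\psi(\cdot\,;\omega)].
\end{align}
The theorem is a statement about this system. As usual, a solution is a weakly
continuous curve of probability measures that satisfies \eqref{eq:pde} in the sense
of distributions. Its error at time $t$ is
\begin{align}\label{eq:V}
V_t=\ED\bigl[\lambda\Psi(f_t-f^*)+(g_t-g^*)^2\bigr].
\end{align}

\section{Main Results}

We list the assumptions in \S\ref{sec:asp} and state the convergence theorem in
\S\ref{sec:conv}.

\subsection{Assumptions}\label{sec:asp}

\begin{assumption}[Regularity of the Neurons]\label{asp:reg}
The neurons $\phi$ and $\psi$ are bounded by $B_0$. Their gradients and Hessians in
the parameter are bounded in norm by $B_1$ and $B_2$, uniformly in the input. The
function $b$ is odd, with range $(-B_0,B_0)$.
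\end{assumption}

We exclude the case $\sigma\equiv0$, in which every network vanishes. The assumption
then forces $b$ and $\sigma$ to be $C^1$, with $b'$ bounded and not identically zero.

\begin{assumption}[Realizability]\label{asp:real}
There are probability measures $\mu^\dagger,\nu^\dagger$ with finite second moments
such that $f^*=\int\phi(\cdot\,;\theta)\,\mu^\dagger(\rd\theta)$ and
$g^*=\int\psi(\cdot\,;\omega)\,\nu^\dagger(\rd\omega)$.
\end{assumption}

\begin{assumption}[Bounded Variations]\label{asp:var}
For all data points and all continuous $f$ and $k$, we have
$|\tilde\Phi(k)|\le C_2\|k\|_\infty$ and
$|\Psi'(f)[k]|\le C_\Psi\|f\|_\infty\|k\|_\infty$.
\end{assumption}

The first two are Assumptions 4.1 and 4.2 of \citet{zhu}. The third follows from
items (ii) and (iii) of their Assumption~4.3. We need neither a density for the data
nor their item~(iv).

\medskip
\noindent\textbf{The Size of the Saddle Point.}
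With $\chi^2(\mu\,\|\,\mu_0)=\int(\rd\mu/\rd\mu_0-1)^2\,\rd\mu_0$, set
\[
R^2=\chi^2(\mu^\dagger\,\|\,\mu_0)+\chi^2(\nu^\dagger\,\|\,\nu_0).
\]
The constants hidden in the $\cO(\cdot)$ of \citet[Theorem~4.7]{zhu} depend on a
number $\bar D$, whose square is defined in their Appendix~A.1 as the larger of these
two divergences. Thus $\bar D\le R\le\sqrt2\,\bar D$. Their theorem presupposes that
$R$ is finite, although its statement does not mention this; the corresponding
theorem of \citet{zhang} does. We make the condition explicit.
Proposition~\ref{prop:counter} shows that the theorem is false if it is omitted.

\subsection{Global Convergence of the Mean-Field Limit}\label{sec:conv}

Let $\xi=(\theta,\omega)\sim\mu_0\otimes\nu_0$. From now on, $\EE$ without a
subscript is the expectation over $\xi$, $|\cdot|$ is the Euclidean norm, and
$\|u\|=(\EE|u|^2)^{1/2}$. The first step represents the saddle point in the network
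linearized at $\xi$.

\begin{lemma}[Explicit Comparator]\label{lem:comp}
Under Assumptions \ref{asp:reg} and \ref{asp:real} with $R<\infty$, there is a random
vector $u^*=(u_1^*,u_2^*)\in\RR^D\times\RR^D$ with $\|u^*\|\le R$ and
\[
f^*=\EE\bigl[\nabla_\theta\phi(\cdot\,;\theta)\cdot u_1^*\bigr],\qquad
g^*=\EE\bigl[\nabla_\omega\psi(\cdot\,;\omega)\cdot u_2^*\bigr].
\]
\end{lemma}
\begin{proof}
The construction is in \S\ref{sec:pf-comp}.
\end{proof}

\begin{theorem}[Theorem 4.7 of \citealp{zhu}, with Explicit Constants]\label{th:main}
Let Assumptions \ref{asp:reg}--\ref{asp:var} hold with $R<\infty$, and put
$M=1+2C_2+\lambda C_\Psi$. Let $\alpha>0$, and let $(\mu_t,\nu_t)$ solve
\eqref{eq:pde} with $\eta=\alpha^{-2}$. Then, for every $T>0$,
\begin{align}\label{eq:main}
\inf_{t\in[0,T]}\ED\bigl[\lambda\Psi(f_t-f^*)+(g_t-g^*)^2\bigr]
\le\frac{R^2}{2T}+\frac{12MB_1B_2R^3}{\alpha}.
\end{align}
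Moreover, the bound is met at a time $t$ at which $\mu_t$ and $\nu_t$ are within
Wasserstein-2 distance $2R/\alpha$ of their initial values.
\end{theorem}
\begin{proof}
The argument is in \S\ref{sec:pf-main}.
\end{proof}

The theorem allows $\lambda=0$ and does not require a strongly convex penalty. If
$\lambda>0$ and $\Psi(f)\ge c_\Psi f(W)^2$ for some $c_\Psi>0$, it also bounds the
mean squared error of $f_t$. The next result explains the condition on $R$.

\begin{proposition}[Realizability Alone Does Not Give the Rate]\label{prop:counter}
There is a problem with $b=\tanh$, sigmoid activation, uniform data and an $L^2$
penalty that satisfies Assumptions \ref{asp:reg}--\ref{asp:var}, and for which no
constant $C$ makes the flow with $\eta=\alpha^{-2}$ satisfy
$\inf_{t\le T}V_t\le C(T^{-1}+\alpha^{-1})$ for all large $T$ and $\alpha$.
\end{proposition}
\begin{proof}
The example is in \S\ref{sec:counter}.
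\end{proof}

\section{Applications}\label{sec:app}

The four applications in \citet{zhu} use the penalty $\Psi(f)=f(W)^2$, for which
$C_\Psi=2$. Each of them also satisfies
\begin{align}\label{eq:l2}
\ED\bigl[\tilde\Phi(f)^2\bigr]\le C_\Phi^2\,\ED\bigl[f(W)^2\bigr]
\quad\text{for all continuous }f.
\end{align}

\noindent\textbf{Instrumental Variables and Riesz Representers.}
Here $\tilde\Phi(f)=-f(W)$, so $C_2=C_\Phi=1$.

\medskip
\noindent\textbf{Policy Evaluation and Asset Pricing.}
Here $\cX=\cZ$, $W=X$ and $\tilde\Phi(f)=c\,f(X)-f(Z)$, where $c$ is a discount
factor or a return with $|c|\le\bar c$. We may take $C_2=\bar c+1$ and
$C_\Phi=\bar c+\sqrt\kappa$, where $\kappa$ bounds the ratio of the density of $Z$ to
that of $X$. Such a $\kappa$ exists when the joint density is positive and continuous
on the compact data space, as \citet{zhu} assume.

\medskip
For these problems, changing one estimate in the proof gives a better dependence on
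$\alpha$. Let $J(f)=\max_g\cL(f,g)$ be the primal objective.

\begin{corollary}[Faster Rate with an $L^2$ Penalty]\label{cor:fast}
In the setting of Theorem~\ref{th:main}, suppose that $\lambda>0$, $\Psi(f)=f(W)^2$
and \eqref{eq:l2} holds. Put $L=1+C_2+(2\lambda+C_\Phi)/\sqrt\lambda$. Then
\[
\inf_{t\in[0,T]}V_t\le\frac{R^2}{T}+\frac{16L^2B_2^2R^4}{\alpha^2},
\qquad\text{and}\qquad
J(f_t)-J(f^*)\le\Bigl(1+\frac{C_\Phi^2}{2\lambda}\Bigr)V_t\quad\text{for all }t.
\]
\end{corollary}
\begin{proof}
The modification is in \S\ref{sec:pf-fast}.
\end{proof}

Both the error and the primal gap are therefore $\cO(T^{-1}+\alpha^{-2})$ at the best
time. The corresponding bounds in \citet[Section~5]{zhu} are
$\cO(T^{-1}+\alpha^{-1})$ and $\cO(T^{-1/2}+\alpha^{-1/2})$.

\section{Conclusion}

The convergence of mean-field gradient descent-ascent on \eqref{eq:obj} follows from
a squared-distance estimate along the trajectories of the neurons. The Gaussian
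initialization and the product form of the neurons enter only to make the initial
output zero and to construct the comparator. The theorem therefore holds for every
saddle point that has a representation as in Lemma~\ref{lem:comp}, that is, for every
saddle point in the reproducing kernel space of the initial tangent kernel. We have
not determined the best rate for realizable saddle points outside that space.

\appendix

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:comp}}\label{sec:pf-comp}

Let $p=\rd\mu^\dagger/\rd\mu_0$, recall that $\theta=(\beta,\tilde\theta)$, and define
\[
m(\tilde\theta)=\EE\bigl[b(\beta)\,(p(\theta)-1)\bigm|\tilde\theta\bigr],\qquad
u_1^*=\Bigl(\frac{b'(\beta)\,m(\tilde\theta)}{\EE[b'(\beta)^2]},\,0,\dots,0\Bigr).
\]
Since $\beta$ is independent of $\tilde\theta$ and $\EE\,b(\beta)=0$,
\[
\EE\bigl[\nabla_\theta\phi(w;\theta)\cdot u_1^*\bigr]
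=\EE\bigl[m(\tilde\theta)\,\sigma(\tilde\theta^\top(w,1))\bigr]
=\EE\bigl[(p(\theta)-1)\,\phi(w;\theta)\bigr]=f^*(w).
\]
By the Cauchy--Schwarz inequality in $\beta$,
\[
\|u_1^*\|^2=\frac{\EE[m(\tilde\theta)^2]}{\EE[b'(\beta)^2]}
\le\frac{\EE[b(\beta)^2]}{\EE[b'(\beta)^2]}\;\chi^2(\mu^\dagger\,\|\,\mu_0).
\]
The last fraction is at most one, because
$\operatorname{Var}b(\beta)\le\EE[b'(\beta)^2]$ for a standard normal $\beta$ and any
bounded $C^1$ function $b$ \citep{chernoff}. The same construction applied to
$\nu^\dagger$ gives $u_2^*$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pf-main}

If $R=0$, then $f^*=f_0=0$ and $g^*=g_0=0$, so $V_0=0$. Assume $R>0$.

We treat the two players together. Let $\cB=C(\cW)\times C(\cZ)$, with
$\|k\|_\infty=\max(\|k_1\|_\infty,\|k_2\|_\infty)$, and consider its elements
\[
h_t=(f_t,g_t),\qquad h^*=(f^*,g^*),\qquad e_t=h_t-h^*,\qquad
\varphi(\xi)=\bigl(\phi(\cdot\,;\theta),\psi(\cdot\,;\omega)\bigr).
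\]
We write $\nabla\varphi(\xi)\cdot y\in\cB$ for the derivative of $\varphi$ in the
direction $y\in\RR^{2D}$. Lemma~\ref{lem:comp} says that
$h^*=\EE[\nabla\varphi(\xi)\cdot u^*]$. Define a bilinear form on $\cB$ by
\[
A(e,k)=\ED\bigl[e_2\,\tilde\Phi(k_1)-\tilde\Phi(e_1)\,k_2
+\lambda\Psi'(e_1)[k_1]+e_2k_2\bigr].
\]
The variations \eqref{eq:var} are affine in $(f,g)$ and vanish at $h^*$, so
\begin{align}\label{eq:grad}
\partial_f\cL(h_t)[k_1]-\partial_g\cL(h_t)[k_2]=A(e_t,k).
\end{align}
The first two terms of $A(e,k)$ cancel when $k=e$. Hence \eqref{eq:euler} and
Assumption~\ref{asp:var} give
\begin{align}\label{eq:A}
A(e_t,e_t)\ge V_t,\qquad |A(e,k)|\le M\|e\|_\infty\|k\|_\infty .
\end{align}

\noindent\textbf{Following the Neurons.}
The neurons are uniformly bounded and uniformly Lipschitz in their parameters, so the
weak continuity of $(\mu_t,\nu_t)$ makes $t\mapsto e_t$ bounded and continuous in
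$\cB$. By \eqref{eq:grad} and \eqref{eq:A}, the velocities \eqref{eq:vel} are then
bounded, continuous in $t$, and uniformly Lipschitz in the parameter. For such a
velocity, the solution of the continuity equation is the image of the initial law
under the flow of the ordinary differential equation
\citep[Proposition~8.1.8]{ags}. Thus $\mu_t$ and $\nu_t$ are the laws of the two
components of $\xi_t=(\theta_t,\omega_t)$, where $\xi_0=\xi$ and
$\dot\xi_t=\eta\,(v_t^f(\theta_t),v_t^g(\omega_t))$.

Set $u_t=\alpha(\xi_t-\xi)$. Since $\eta=\alpha^{-2}$, equations \eqref{eq:vel} and
\eqref{eq:grad} become
\begin{align}\label{eq:ode}
\dot u_t\cdot y=-A\bigl(e_t,\nabla\varphi(\xi_t)\cdot y\bigr)
\qquad\text{for all }y\in\RR^{2D}.
\end{align}
Take $y=u_t-u^*$ and average over $\xi$. We may differentiate under $\EE$ because
$\dot u_t$ is bounded, and $\EE$ commutes with the bounded linear functional
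$A(e_t,\cdot)$. Therefore
\begin{align}\label{eq:energy}
\frac12\frac{\rd}{\rd t}\|u_t-u^*\|^2=-A(e_t,e_t+r_t),\qquad\text{where}\quad
r_t=\EE\bigl[\nabla\varphi(\xi_t)\cdot(u_t-u^*)\bigr]-e_t .
\end{align}

\noindent\textbf{Bounding the Remainder.}
As $b$ is odd, $\EE\,\varphi(\xi)=0$, so
$h_t=\alpha\,\EE[\varphi(\xi_t)-\varphi(\xi)]$. Taylor's formula at $\xi_t$ gives the
first bound below. The Lipschitz continuity of $\nabla\varphi$ and the
Cauchy--Schwarz inequality give the second:
\begin{align}\label{eq:taylor}
\bigl\|\EE[\nabla\varphi(\xi_t)\cdot u_t]-h_t\bigr\|_\infty
\le\frac{B_2\|u_t\|^2}{2\alpha},\qquad
\bigl\|\EE[\nabla\varphi(\xi_t)\cdot u^*]-h^*\bigr\|_\infty
\le\frac{B_2\|u_t\|\,\|u^*\|}{\alpha}.
\end{align}
Also $\|h_t\|_\infty\le B_1\|u_t\|$ and $\|h^*\|_\infty\le B_1\|u^*\|$. Whenever
$\|u_t\|\le2R$, we thus have $\|r_t\|_\infty\le4B_2R^2/\alpha$ and
$\|e_t\|_\infty\le3B_1R$, and \eqref{eq:A} and \eqref{eq:energy} yield
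\begin{align}\label{eq:descent}
\frac12\frac{\rd}{\rd t}\|u_t-u^*\|^2\le-V_t+\frac{12MB_1B_2R^3}{\alpha}.
\end{align}

\noindent\textbf{Integrating in Time.}
Let $\tau$ be the first time in $[0,T]$ at which $\|u_t\|=2R$, or $\tau=T$ if there
is none. Since $u_0=0$, we have $\tau>0$, and \eqref{eq:descent} holds on $[0,\tau]$.
Hence
\[
\min_{t\in[0,\tau]}V_t\le\frac1\tau\int_0^\tau V_t\,\rd t
\le\frac{\|u^*\|^2-\|u_\tau-u^*\|^2}{2\tau}+\frac{12MB_1B_2R^3}{\alpha}.
\]
If $\tau=T$, the first term on the right is at most $R^2/(2T)$. If $\tau<T$, it is at
most zero, because $\|u_\tau-u^*\|\ge2R-R\ge\|u^*\|$. This proves \eqref{eq:main}.
Finally, $\|\xi_t-\xi\|\le2R/\alpha$ for $t\le\tau$, and this coupling bounds the two
Wasserstein distances. \qed

\begin{remark}
One may prefer to take the conclusion of \citet[Lemma~4.6]{zhu} as the hypothesis, in
place of the $\chi^2$ bound. That is, suppose $h^*=\alpha\,\EE\,\varphi(\xi^*)$ for
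some $\xi^*$ coupled with $\xi$ so that $\|\xi^*-\xi\|\le R/\alpha$. The proof covers
this case with $u^*=\alpha(\xi^*-\xi)$. Indeed,
$e_t=\alpha\,\EE[\varphi(\xi_t)-\varphi(\xi^*)]$, so
$\|e_t\|_\infty\le B_1\|u_t-u^*\|$ and
$\|r_t\|_\infty\le B_2\|u_t-u^*\|^2/(2\alpha)$. This gives \eqref{eq:main} with
$27/2$ in place of $12$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:fast}}\label{sec:pf-fast}

Now $V_t=\ED[\lambda(f_t-f^*)^2+(g_t-g^*)^2]$. Applying the Cauchy--Schwarz
inequality to each term of $A$, with \eqref{eq:l2} for the second term, we get
\begin{align}\label{eq:sector}
|A(e_t,k)|\le L\sqrt{V_t}\,\|k\|_\infty\le\tfrac12V_t+\tfrac12L^2\|k\|_\infty^2 .
\end{align}
Taking $k=r_t$ replaces the right side of \eqref{eq:descent} by
$-V_t/2+8L^2B_2^2R^4/\alpha^2$, and the same integration proves the first claim.

For the second claim,
$J(f)=\ED[\frac12\ED[\Phi(f)\mid Z]^2+\lambda f(W)^2]$ is quadratic and is minimized
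at $f^*$. Its expansion at $f^*$ has no linear term, so Jensen's inequality and
\eqref{eq:l2} give
\[
J(f_t)-J(f^*)
=\ED\Bigl[\tfrac12\ED[\tilde\Phi(f_t-f^*)\mid Z]^2+\lambda(f_t-f^*)^2\Bigr]
\le\Bigl(1+\frac{C_\Phi^2}{2\lambda}\Bigr)V_t .
\]
\qed

\section{Proof of Proposition \ref{prop:counter}}\label{sec:counter}

We give a realizable saddle point with an unbounded third derivative, and show that
the rate would force that derivative to be bounded.

\medskip
\noindent\textbf{The Problem.}
Let $(X,Z)$ be uniform on $[0,1]^2$ and let $W=Z$. Take $b=\tanh$,
$\sigma(x)=1/(1+e^{-x})$, $\lambda=1/2$, and
\[
\Phi(x,z;f)=2q(z)-f(z),\qquad\Psi(x,z;f)=f(z)^2,\qquad
q(z)=\frac32\int_1^\infty\sigma(sz)\,s^{-4}\,\rd s .
\]
This is the Riesz representer problem of \citet{zhu}, with a dummy variable $X$ added
so that the data have a smooth positive density. By \eqref{eq:var}, the saddle point
is $f^*=g^*=q$. Assumptions \ref{asp:reg} and \ref{asp:var} are immediate.
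Assumption~\ref{asp:real} holds with $\mu^\dagger=\nu^\dagger$ equal to the law of
$(\operatorname{artanh}\frac12,S,0)$, where $S$ has density $3s^{-4}$ on
$[1,\infty)$ and hence a finite second moment. Since $\sigma'''(0)=-1/8$,
\begin{align}\label{eq:rough}
q'''(z)=\frac32\int_z^\infty\sigma'''(y)\,\frac{\rd y}{y}\longrightarrow-\infty
\qquad\text{as }z\downarrow0 .
\end{align}

\noindent\textbf{Smoothness of the Iterates.}
The relations \eqref{eq:A}, \eqref{eq:ode} and \eqref{eq:sector} and the first bound
in \eqref{eq:taylor} do not involve $R$, so they hold here. As long as
$\|u_t\|^2\le\alpha$, that bound gives
$\|\EE[\nabla\varphi(\xi_t)\cdot u_t]-e_t\|_\infty\le1+B_2$, because
$\|h^*\|_\infty\le1$. Taking $y=u_t$ in \eqref{eq:ode} then yields
\[
\frac{\rd}{\rd t}\|u_t\|^2\le-V_t+K,\qquad K=L^2(1+B_2)^2 .
\]
Choose $T=\alpha/(2K)$. Then $\|u_t\|^2$ cannot reach $\alpha$ by time $T$, and
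$\int_0^TV_t\,\rd t\le KT$. By \eqref{eq:ode} and \eqref{eq:sector},
$|\dot u_t|\le LB_1\sqrt{V_t}$. Thus, for every $\xi$ and every $t\le T$,
\[
|\xi_t-\xi|\le\frac{LB_1}{\alpha}\int_0^T\sqrt{V_s}\,\rd s
\le\frac{LB_1}{2\sqrt K}.
\]
Each moment of $\nu_t$ is therefore bounded uniformly in $\alpha$ and $t\le T$. All
derivatives of $\sigma$ are bounded, so differentiation under the integral gives the
Sobolev bound $\|g_t\|_{H^{16}(0,1)}\le C\alpha$. Here and below, $C$ denotes
constants independent of $\alpha$ and $t$.

\medskip
\noindent\textbf{The Contradiction.}
Suppose the rate holds, and apply it with $\alpha=2^n$ and $T=\alpha/(2K)$. For each
large $n$, some iterate $q_n=g_{t_n}$ with $t_n\le T$ satisfies
\[
\|q_n-q\|_{L^2}\le C2^{-n/2},\qquad\|q_n\|_{H^{16}}\le C2^n .
\]
The interpolation inequality
$\|k\|_{H^4}\le C\|k\|_{L^2}^{3/4}\|k\|_{H^{16}}^{1/4}$ on $(0,1)$
\citep[Theorem~5.2]{af} gives $\|q_{n+1}-q_n\|_{H^4}\le C2^{-n/8}$. So $q_n$ converges
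in $H^4(0,1)$, and its limit is $q$. Then $q'''$ belongs to $H^1(0,1)$ and is bounded,
which contradicts \eqref{eq:rough}. \qed

\end{document}
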